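# Deriving the Layer-Peeled Model from Deep Networks: A Sharp Threshold for Neural Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Layer-Peeled Model explains neural collapse by postulating that a deep network can choose its last-layer features freely. We determine when this postulate holds for residual ReLU networks with normalized last-layer features. The networks minimize the cross-entropy loss with a single weight decay $\lambda$ on all weights. The $N$ training examples come from an arbitrary high-dimensional distribution with slightly noisy inputs. We prove that free features have a definite price, which is asymptotically $\frac\lambda2\log N$ at large depth. If this price is below the best objective value attainable with infinite data, every global minimizer asymptotically solves the Layer-Peeled Model and collapses. If it is above that value, every global minimizer generalizes, and label noise rules out collapse. For learnable problems with noisy labels, the transition occurs at $\lambda=(2+o(1))H(Y\mid X)/\log N$. For noise-free labels with little mass near the class boundaries, we prove that neural collapse extends to test data.

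**Significance.** Much of the theory of neural collapse replaces all layers but the last by free variables. This removes the data, the sample size and the depth from the problem, so the theory cannot say when its own predictions apply. For a class of deep networks, this paper derives the replacement from the full training objective and locates the point at which it fails.

## 1. Introduction

Papyan, Han and Donoho [1] observed that the last-layer features of a well-trained classifier concentrate at the vertices of a regular simplex, and that the last-layer weights align with them. To explain this *neural collapse*, Fang, He, Long and Su [2] introduced the Layer-Peeled Model. It rests on the ansatz that the lower layers can produce any features of bounded norm. Their first open problem was to analyze the gap between this model and real networks, including its dependence on the architecture.

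We solve this problem for the residual network

$$
r_0=(x,1,0,\dots,0)\in\mathbb R^p,\qquad r_l=r_{l-1}+V_l\,\sigma(U_lr_{l-1})\quad(1\le l\le L),\qquad h(x)=\frac{r_L}{\sqrt{1+\|r_L\|^2}} .
$$

Here $x\in\mathbb R^d$, $\sigma$ is the ReLU, and each block has $J$ hidden neurons. The last step is RMS normalization with a stabilizing constant and no gain. The logits are $Wh(x)\in\mathbb R^K$.

Given examples $(x_i,y_i)_{i\le N}$ with $y_i\in\{1,\dots,K\}$, the weights $\theta=(W,U_1,V_1,\dots,U_L,V_L)$ minimize

$$
F_N(\theta)=R_N(\theta)+\frac\lambda2\|\theta\|^2,\qquad R_N(\theta)=\frac1N\sum_{i=1}^N\mathcal L(Wh(x_i),y_i), \tag{1}
$$

where $\mathcal L$ is the cross-entropy loss. Norms are Euclidean or Frobenius. We assume throughout that $p\ge d+K+3$ and $J\ge N+1\ge 2K$.

The associated Layer-Peeled Model is

$$
F_{\rm LPM}=\min_{W,\ \|h_i\|\le1}\ \frac1N\sum_{i=1}^N\mathcal L(Wh_i,y_i)+\frac\lambda2\|W\|^2 . \tag{2}
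$$

This is the model of [2] with the classifier constraint in Lagrangian form and the feature constraint imposed on each example.

### 1.1 Two Findings

**Training data.** Let $F^\star(\lambda)$ be the minimum of (1) when $R_N$ is replaced by the test loss $R$. Put

$$\Gamma=L\big(N^{1/(2L)}-1\big),$$

which is $(\tfrac12+o(1))\log N$ when $L\gg\log N$.

> **Finding 1.** Let $L\ge\log N$. The optimal value of (1) is $\min\{\lambda\Gamma,F^\star(\lambda)\}+o(1)$. If the first term is smaller, every global minimizer exhibits neural collapse. If the second is smaller, every global minimizer has asymptotically the same loss and the same degree of collapse on training and test data.

With noisy labels the two regimes are incompatible, so there is a phase transition. The training loss jumps from nearly zero to at least the conditional entropy of the label, within a window of $\lambda$ of vanishing relative width. Section 3 gives the formal statement.

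**Test data.** The Layer-Peeled Model has no notion of a test example, but the network does.

> **Finding 2.** If the labels are noise-free and little mass lies near the class boundaries, global minimizers exhibit neural collapse on test data whenever $\lambda\to0$ and $\lambda\ge N^{-c}$. If the labels are noisy, no network does.

Section 4 gives the details.

### 1.2 Related Work

Neural collapse is well understood when the features are free variables [2–5]. Its geometry can change when several nonlinear layers are kept [6]. End-to-end results exist for batch-normalized networks with the squared loss [7], for wide networks ending in linear layers [8], and for shallow networks [9–11].

The closest work is that of Súkeník, Lampert and Mondelli [12]. On a fixed dataset, they show that global minimizers of residual networks and transformers with LayerNorm approach collapse as the depth tends to infinity. For blocks with two weight matrices, they let the regularization of the blocks vanish with depth. Their architectures differ from ours, and they allow narrow blocks. Their theorem is a sufficient condition in a limit where fitting the data costs nothing. We keep one weight decay for all layers, let $N$ grow, compute the cost of fitting, and obtain matching necessary and sufficient conditions.

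Hui, Belkin and Nakkiran [13] distinguished collapse on training data from collapse on test data, and argued that the latter should not be expected in exact form. Galanti, György and Hutter [14] bounded the difference between the two in terms of the complexity of the feature map. We derive both the collapse and the complexity bound from optimality.

Several tools come from elsewhere. Bubeck, Eldan, Lee and Mikulincer [15] showed that two-layer networks memorize well-spread data with total weight about $\sqrt N$, and that this is optimal. Lemma 2 is a version of their upper bound for smoothed data, proved with random Fourier features [16]. Spreading a map over many residual blocks to reduce its cost appears in [12, 17]. Lemma 3 builds on the peeling argument of Golowich, Rakhlin and Shamir [18].

We measure collapse as follows.

**Definition 1.** A *simplex equiangular tight frame* (ETF) is a matrix $M\in\mathbb R^{K\times p}$ whose rows $m_k$ are unit vectors with pairwise inner products $-1/(K-1)$. The *collapse error* is

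$$
\mathcal C_{\rm train}(\theta)=\min_M\Big\{\Big\|\frac{\sqrt K\,W}{\|W\|}-M\Big\|^2+\frac1N\sum_{i=1}^N\big(1-m_{y_i}\cdot h(x_i)\big)\Big\},
$$

where the minimum is over simplex ETFs and $0/0=0$. The error $\mathcal C_{\rm test}$ is defined with an expectation over a fresh example in place of the average.

Since $\|h-m_k\|^2\le2(1-m_k\cdot h)$, a small collapse error gives variability collapse, the simplex geometry and self-duality at once.

## 2. Derivation

This section computes the price of free features. All proofs are in the SI Appendix. Write

$$
\Lambda=\log\frac1\lambda,\qquad T(\theta)=\frac12\sum_{l=1}^L\big(\|U_l\|^2+\|V_l\|^2\big),\qquad \Gamma_L(Z)=L\big(Z^{1/L}-1\big).
$$

Thus $\lambda T$ is the part of the penalty that (2) ignores, and $\Gamma=\Gamma_L(\sqrt N)$. The quantity $\Gamma_L(Z)$ is the cost of amplifying one positive coordinate by a factor $Z$ using $L$ blocks.

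**Assumption 1.** The examples are independent copies of $(X,Y)$, where $X=X^\circ+\tau\xi$ and:

- $(X^\circ,Y)$ has any law with $\|X^\circ\|\le1$ and $\mathbb P(Y=k)\ge\pi_0>0$ for all $k$;
- $\xi\sim\mathcal N(0,I_d/d)$ is independent of $(X^\circ,Y)$, and $1/\log N\le\tau\le1$;
- $d\ge C_0\log N$, where $C_0$ is a sufficiently large absolute constant.

The law may change with $N$, and there is no upper bound on $d$. Some assumption of this kind is needed, because identical inputs with different labels cannot collapse. Unless stated otherwise, $C$ and $O(\cdot)$ hide constants that depend only on $K$ and $\pi_0$. Probabilistic statements are for $N$ larger than such a constant.

Let $\tilde x=(x,1)$. For $f\in\mathbb R^N$, define the two-layer norm

$$
\|f\|_\sigma=\inf\Big\{\sum_j|c_j|\,\|u_j\|:\ f_i=\sum_jc_j\,\sigma(u_j\cdot\tilde x_i)\ \text{ for all } i\Big\}.
$$

A deep network can write the labels into one coordinate at a tiny amplitude, amplify that coordinate, and decode it. This gives an upper bound on the price.

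**Lemma 1.** Let $\lambda\le e^{-2}$, $Z\ge1$ and $L\ge\max\{3,\log Z\}$. Suppose $\|f\|_\sigma\le Z$, and suppose $\|x_i\|\le3$ and $|f_i-y_i|\le\frac14$ for all but at most $\lambda N$ indices. Then $F_N^\star:=\min F_N$ satisfies

$$F_{\rm LPM}\le F_N^\star\le F_{\rm LPM}+\lambda\Gamma_L(Z)+C\lambda\Lambda .$$

**Lemma 2.** Under Assumption 1, with probability at least $1-C/N$ there is $f\in\mathbb R^N$ with $\max_i|f_i-y_i|\le\frac14$ and $\|f\|_\sigma\le C\sqrt N\log^6N$.

Conversely, a network that pays noticeably less than $\Gamma$ cannot overfit, whatever its width and depth.

**Lemma 3.** Let the examples be i.i.d. with $\mathbb E\|X\|^2\le2$. Let $B>0$ and $1\le Z\le N$, and let $\psi(v,y)$ be either $\mathcal L(v,y)$ or $v_y$. With probability at least $1-1/N$,

$$
\sup_{T(\theta)\le\Gamma_L(Z),\ \|W\|\le B}\Big|\frac1N\sum_i\psi(Wh(x_i),y_i)-\mathbb E\,\psi(Wh(X),Y)\Big|\le CBZ\sqrt{\frac{\log N}N}.
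$$

The last ingredient is a stable form of neural collapse in the Layer-Peeled Model.

**Lemma 4.** Let $\lambda\le e^{-2}$, and let each class contain at least $\pi_0N/2$ examples. If $R_N(\theta)+\frac\lambda2\|W\|^2\le F_{\rm LPM}+\varepsilon\lambda\Lambda^2$, then $\mathcal C_{\rm train}(\theta)\le C(\varepsilon+\log\Lambda/\Lambda)$.

Lemma 4 shows how accurately the price must be known. Near the threshold, $\lambda$ is of order $1/\log N$. The geometry of the last layer is then decided by a term of order $\lambda(\log\log N)^2$, far smaller than the price $\lambda\Gamma$ itself. Bounds on $T$ that match only to leading order would say nothing about collapse. Lemmas 1–3 determine $T$ up to an additive $O(\log\log N)$, which is enough.

## 3. Layer-Peeled Model for Locating Neural Collapse

### 3.1 The Dichotomy

Let $\eta_k(x)=\mathbb P(Y=k\mid X=x)$, and let $e^\star=\mathbb E[1-\max_k\eta_k(X)]$ be the Bayes error.

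**Theorem 1.** Suppose Assumption 1 holds and $L\ge\log N$. Let $\delta_N=C_1(\log\log N)^2/\log N$, where $C_1=C_1(K,\pi_0)$ is sufficiently large. For each $\lambda>0$, with probability at least $1-C/N$,

$$\big|F_N^\star-\min\{\lambda\Gamma,\,F^\star(\lambda)\}\big|\le2\delta_N, \tag{3}$$

and every global minimizer $\theta$ of (1) has the following properties.

**(a)** If $\lambda\Gamma\le F^\star(\lambda)-\delta_N$, then

$$
F_N^\star=F_{\rm LPM}+\lambda\Gamma+O(\lambda\Lambda),\qquad R_N(\theta)+\frac\lambda2\|W\|^2=F_{\rm LPM}+O(\lambda\Lambda),
$$

and

$$\mathcal C_{\rm train}(\theta)\le C\,\frac{\log\Lambda}{\Lambda}.$$

**(b)** If $\lambda\Gamma\ge F^\star(\lambda)+\delta_N$, then

$$
|R_N(\theta)-R(\theta)|\le\frac1{\log N},\qquad R(\theta)+\frac\lambda2\|\theta\|^2\le F^\star(\lambda)+\frac2{\log N},
$$

and

$$
|\mathcal C_{\rm train}(\theta)-\mathcal C_{\rm test}(\theta)|\le\frac1{\log N},\qquad \mathcal C_{\rm train}(\theta)\ge\frac{e^\star}2-\frac1{\log N}.
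$$

In case (a) we have $\Lambda\ge\log\log N-C$, so the collapse error tends to zero uniformly over the whole regime. In this regime the gap between the network and the Layer-Peeled Model is $\lambda\Gamma+O(\lambda\Lambda)$. The term $\lambda\Gamma$ depends only on the weight decay, the depth and the sample size.

### 3.2 The Threshold

Let $H=H(Y\mid X)$ be the conditional entropy in nats.

**Corollary 1.** In the setting of Theorem 1, suppose $H>0$. The equation $\lambda\Gamma=F^\star(\lambda)$ has a unique positive root $\lambda_c$, and $H\le\lambda_c\Gamma\le\log K$. Case (a) holds for $\lambda\le(1-\delta_N/H)\lambda_c$, and case (b) holds for $\lambda\ge(1+\delta_N/H)\lambda_c$.

If $H$ is bounded away from zero, then so is $e^\star$, by Fano's inequality. Hence $\lambda_c$ is a sharp threshold for neural collapse. No regularity of $\eta$ is needed for this. When $\eta$ can be learned, the threshold is explicit.

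**Corollary 2.** Fix $\tau\in(0,1]$ and any law of $(X^\circ,Y)$ with $X^\circ$ in the unit ball of $\mathbb R^{d_0}$, all classes of positive probability, and $H^\circ:=H(Y\mid X^\circ)>0$. Embed $\mathbb R^{d_0}$ isometrically in $\mathbb R^d$. Let $N\to\infty$ with $d\ge C_0\log N$ and $L/\log N\to\infty$. Then $H\to H^\circ$ and

$$\lambda_c=(2+o(1))\,\frac{H^\circ}{\log N}.$$

Moreover, the following hold in probability, uniformly over global minimizers.

- If $\limsup\lambda\log N<2H^\circ$, then $\mathcal C_{\rm train}\to0$ and $R_N\to0$.
- If $\liminf\lambda\log N>2H^\circ$ and $\lambda\to0$, then $\mathcal C_{\rm train}$ stays bounded away from zero and $R_N\to H^\circ$. The expected Kullback–Leibler divergence of the softmax output from $\eta(X)$ tends to zero.

Below the threshold the optimal network collapses on its training set. Above it, the network learns the true class probabilities.

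## 4. Layer-Peeled Model for Predicting Collapse on Test Data

Every network satisfies

$$\mathcal C_{\rm test}\ge e^\star/2. \tag{4}$$

To see this, note that $\|\sum_k\eta_km_k\|^2=(K\|\eta\|^2-1)/(K-1)\le\max_k\eta_k$. Hence

$$\mathbb E[1-m_Y\cdot h(X)]\ge\mathbb E\big[1-(\max_k\eta_k(X))^{1/2}\big]\ge e^\star/2.$$

So collapse on test data requires noise-free labels. Under a mild boundary condition, noise-free labels are also enough.

**Theorem 2.** Fix a law of $(X,Y)$ with $X$ in the unit ball of $\mathbb R^d$ and all classes of positive probability. Suppose there are sets $S_1,\dots,S_K$ and constants $\alpha,C_2>0$ such that $X\in S_Y$ almost surely and

$$\mathbb P\Big(\operatorname{dist}\big(X,\textstyle\bigcup_{k\ne Y}S_k\big)\le\rho\Big)\le C_2\rho^\alpha\qquad\text{for all }\rho>0 .$$

There are $c,C>0$, depending only on this law, such that the following holds. Let the examples be i.i.d., with $N\ge C$, $L\ge\log N$ and $N^{-c}\le\lambda\le e^{-2}$. Then, with probability at least $1-C/N$, every global minimizer of (1) satisfies

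$$\max\{\mathcal C_{\rm train},\ \mathcal C_{\rm test}\}\le C\,\frac{\log\Lambda}\Lambda .$$

The classes may touch and need not be linearly separable, and the network may be arbitrarily overparameterized. The reason for the result is that learning the classes costs $O(\Lambda)$, which in this range of $\lambda$ is well below $\Gamma$.

## 5. How Much Depth Does Collapse Need?

Logarithmic depth is enough even for worst-case data, at a smaller weight decay.

**Proposition 1.** Let $x_1,\dots,x_N$ be any unit vectors with pairwise distances at least $\delta>0$, and let each class contain at least $\pi_0N/2$ examples. Put $Z=3KN/\delta^2$. If $L\ge\max\{3,\log Z\}$ and $\lambda\le e^{-2}$, then every global minimizer satisfies

$$\mathcal C_{\rm train}\le C\Big(\frac{\log Z}{\Lambda^2}+\frac{\log\Lambda}\Lambda\Big).$$

Width cannot substitute for depth.

**Proposition 2.** Let the examples be i.i.d. with $\mathbb E\|X\|^2\le2$, and let $L\ge1$. If $\lambda\,\Gamma_L(\sqrt N/\log^2N)\ge\log K$, then with probability at least $1-1/N$ every global minimizer satisfies $\mathcal C_{\rm train}\ge e^\star/2-1/\log N$.

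At a fixed depth $L$, collapse on noisy labels therefore requires $\lambda\le N^{-1/(2L)+o(1)}$. At depth $\log N$, a small multiple of $1/\log N$ suffices.

## 6. Discussion

For the networks studied here, the ansatz of [2] holds in a definite range of parameters. Depth makes the cost of arbitrary features logarithmic in the sample size, and that cost is nearly independent of which features are chosen. The network either pays it in full or does not overfit at all. The slow growth of the cost offers an explanation of why collapse appears on so many different datasets.

The results have limits. They concern global minimizers and do not show that gradient methods find them. The blocks are wide, the normalization appears only at the end, and its stabilizing constant is used in Lemma 3. The error terms decay slowly, so the formula for $\lambda_c$ is asymptotic and is not a numerical prediction for current datasets.

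Three questions remain open. What is the test loss below the threshold? What is the threshold when the input dimension is fixed? What happens when some class probabilities vanish with $\lambda$, as in the Minority Collapse of [2]?

## References

1. V. Papyan, X. Y. Han, D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.
2. C. Fang, H. He, Q. Long, W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS* 118, 2021.
3. D. G. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.
4. J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.* 59, 2022.
5. Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.
6. P. Súkeník, C. H. Lampert, M. Mondelli. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? arXiv:2405.14468.
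7. T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. *ICML*, 2021.
8. A. Jacot, P. Súkeník, Z. Wang, M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.
9. W. Hong, S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. Preprint, 2024.
10. D. Wu, M. Mondelli. Neural collapse beyond the unconstrained features model: Landscape, dynamics, and generalization in the mean-field regime. arXiv:2501.19104.
11. H. Min, Z. Zhu, R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. arXiv:2510.21078.
12. P. Súkeník, C. H. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239.
13. L. Hui, M. Belkin, P. Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. Preprint, 2022.
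14. T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022.
15. S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.
16. A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
17. E. Boix-Adserà. On the inductive bias of infinite-depth ResNets and the bottleneck rank. Preprint, 2025.
18. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
20. A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
21. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.

# SI Appendix

## A. Preliminaries

**The function $\Gamma_L$.** Its derivative with respect to $\log Z$ is $Z^{1/L}$. Hence

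$$
\Gamma_L(Z)\ge\log Z,\qquad 0\le\Gamma_L(Z_2)-\Gamma_L(Z_1)\le e\log(Z_2/Z_1)\quad\text{for }0<Z_1\le Z_2\le e^L. \tag{5}
$$

**The objective.** The loss $\mathcal L(\cdot,y)$ is $\sqrt2$-Lipschitz and equals $\log K$ at $0$. The empirical and population objectives are continuous and coercive. So both attain their minima, and both minima are at most $\log K$.

In (2), take $h_i=m_{y_i}$ and $W=\frac{K-1}K\Lambda M$ for a simplex ETF $M$. All margins then equal $\Lambda$, so

$$F_{\rm LPM}\le\lambda\Big(K+\frac{(K-1)^2}{2K}\Lambda^2\Big). \tag{6}$$

**The cost of a block.** Write a block as $r\mapsto\sum_jv_j\sigma(u_j\cdot r)$. Its contribution to $T$ is at least $\sum_j\|u_j\|\|v_j\|$. Rescaling each neuron gives equality without changing the function.

**The two-layer norm.** The norm $\|\cdot\|_\sigma$ is the gauge of the convex hull of the compact set $\{\pm(\sigma(u\cdot\tilde x_i))_i:\|u\|\le1\}$. It therefore obeys the triangle inequality for integrals. When it is finite, Carathéodory's theorem shows that the infimum is attained with at most $N+1$ neurons. We identify a function with its vector of values on the sample.

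If $Q\ge1$ and $|u\cdot\tilde x_i|\le Q$ for all $i$, then

$$\|\sin(u\cdot\tilde x)\|_\sigma\le4Q(\|u\|+Q). \tag{7}$$

Indeed, for $|t|\le Q$, Taylor's formula gives

$$\sin t=-\sin Q+\cos Q\cdot\sigma(t+Q)-\int_{-Q}^Q\sin b\cdot\sigma(t-b)\,db .$$

The bound follows from $\|1\|_\sigma\le1$ and $\|\sigma(u\cdot\tilde x-b)\|_\sigma\le\|u\|+|b|$.

## B. The Price of Free Features

### Proof of Lemma 1

The first inequality holds because $\|h(x_i)\|\le1$ and $T\ge0$.

For the second, let $W^\star$ be optimal in (2). By (6), $\|W^\star\|\le C\Lambda$. For each class $k$, choose a minimizer $h_k^\star$ of $\mathcal L(W^\star h,k)$ over the unit ball that lies in the row space of $W^\star$. These features are optimal in (2).

Split the residual stream as $(x,1,t,z)$, with $t\in\mathbb R$ and $z$ of dimension at least $K+1$. After a rotation, the row space of $W^\star$ lies in the first $K$ coordinates of $z$. Add a multiple of the next coordinate vector to each $h_k^\star$ so that $\|h_k^\star\|=1$. This does not change the logits.

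Let $a=Z^{1/L}-1\le e-1$. Represent $f$ by a two-layer network $f(x)$ with at most $N+1$ neurons and total weight at most $Z$. Choose the blocks as follows.

- Block $1$ writes $t=(1+a)^2f(x)/Z$. Its cost is at most $e^2$.
- Each of blocks $2,\dots,L-1$ maps $t$ to $t+a\sigma(t)$. Their total cost is at most $La=\Gamma_L(Z)$. Afterwards $t=f(x)$ whenever $f(x)>0$.
- Block $L$ writes
$$z=\Lambda\Big(h_1^\star+2\sum_{k<K}(h_{k+1}^\star-h_k^\star)\big[\sigma(t-k-\tfrac14)-\sigma(t-k-\tfrac34)\big]\Big),$$
using the constant coordinate for the offsets. It has $2K-1$ neurons and cost at most $C\Lambda$.

Use $W^\star$ as the classifier. For a nonexceptional index $i$ we get $z=\Lambda h^\star_{y_i}$. The logits are therefore $c_iW^\star h^\star_{y_i}$, where

$$c_i=\Lambda\big(2+\|x_i\|^2+f_i^2+\Lambda^2\big)^{-1/2}\in[1-C/\Lambda^2,\,1].$$

Each margin thus differs from its value in (2) by at most $C/\Lambda$. Since $\log(1+bs)\le b\log(1+s)$ for $b\ge1$ and $s\ge0$, the loss of such an example grows by a factor of at most $e^{C/\Lambda}$. By (6), this adds at most $C\lambda\Lambda$ to the objective.

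Each exceptional example has loss at most $\log K+\sqrt2\|W^\star\|\le C\Lambda$. Together they also add at most $C\lambda\Lambda$. ∎

### Proof of Lemma 2

**Step 1: an interpolant.** Split the coordinates as $x=(x',x'')$, with both parts of dimension at least $d/3$. Define the affine functions

$$\ell_j(x)=\frac{\xi_j''\cdot\big(x''-(x_j^\circ)''\big)}{\tau\|\xi_j''\|^2}=:\alpha_j\cdot\tilde x .$$

Then $\ell_j(x_j)=1$, and $\alpha_j$ is an odd function of $\xi_j''$.

Let $\gamma=C\tau^{-1}\sqrt{\log N/d}$. Let $E$ be the event that, for all $i\ne j$,

$$\|\xi_i\|\le2,\qquad\|\xi_i''\|\ge\tfrac14,\qquad\|x_i'-x_j'\|\ge\tfrac\tau2,\qquad|\ell_j(x_i)|\le\gamma .$$

Each instance of the first three conditions fails with probability at most $e^{-cd}$, by chi-squared tail bounds. For the third we also use Anderson's inequality, which says that shifting a centered Gaussian cannot increase the probability of a centered ball. The fourth follows from the first two and a Gaussian tail bound, because $\xi_j''$ is independent of $(x_i,x_j^\circ)$. Hence $\mathbb P(E)\ge1-1/N$. On $E$ we also have $\|x_i\|\le3$ and $\|\alpha_j\|\le6/\tau$.

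Set $s=4\sqrt{\log N}/\tau$ and

$$q(x)=\sum_jy_j\,\ell_j(x)\exp\big(-s^2\|x'-x_j'\|^2/2\big).$$

On $E$, the exponential factor at $x=x_i$ is at most $N^{-2}$ for $j\ne i$. So $|q(x_i)-y_i|\le K\gamma/N\le\frac18$.

**Step 2: random features.** Let $\omega=(g,\beta)$ be independent of the data, where $g$ is standard Gaussian and $\beta$ is independently uniform on $[0,2\pi]$. Put

$$A_\omega(x)=s\,g\cdot x'+\beta,\qquad v_\omega=2\sum_jy_j\cos\big(A_\omega(x_j)\big)\,\alpha_j .$$

Then $q(x)=\mathbb E_\omega[(v_\omega\cdot\tilde x)\cos A_\omega(x)]$.

Call $\omega$ *good* if, for all $i$,

$$
|A_\omega(x_i)|\le Q_1:=C\log^2N,\qquad|v_\omega\cdot\tilde x_i|\le Q_2:=C\big(1+\gamma\sqrt{N\log N}\big),\qquad\|v_\omega\|\le C\sqrt N\log^2N .
$$

We claim that the joint probability that $E$ holds and $\omega$ is not good is at most $N^{-4}$.

The first condition is a Gaussian tail bound in $g$.

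For the second, condition on $\omega$, on all $(x_j^\circ,y_j,\xi_j')$, and on $\xi_i''$. The coefficients $2y_j\cos A_\omega(x_j)$ are then fixed. The variables $\ell_j(x_i)\mathbf 1\{|\ell_j(x_i)|\le\gamma\}$ for $j\ne i$ are independent, symmetric and bounded, so Hoeffding's inequality applies. The truncation is inactive on $E$, and the term $j=i$ is at most $2K$ in absolute value.

For the third, condition in the same way but not on $\xi_i''$. The vectors $\alpha_j\mathbf 1\{\|\alpha_j\|\le6/\tau\}$ are independent and symmetric. The norm of their weighted sum has mean at most $C\sqrt N/\tau$, and McDiarmid's inequality applies. This proves the claim.

By Markov's inequality, with probability at least $1-2/N$ over the data, $E$ holds and $\mathbb P_\omega(\text{not good})\le N^{-3}$. Fix such data and define

$$f_i=\mathbb E_\omega\big[\mathbf 1_{\rm good}\,(v_\omega\cdot\tilde x_i)\cos A_\omega(x_i)\big].$$

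For every $\omega$ we have $|v_\omega\cdot\tilde x_i|\le2K(1+N\gamma)\le N^2$. Hence $|f_i-q(x_i)|\le1/N$, and so $|f_i-y_i|\le\frac14$.

**Step 3: the norm.** Let $\Pi$ be the projection onto the span of $x_1',\dots,x_N'$. On the sample, $A_\omega$ agrees with an affine function whose coefficient vector has norm at most $s\|\Pi g\|+2\pi$. Moreover, $\mathbb E\|\Pi g\|\le\sqrt{\min\{d,N\}}$.

Take a smooth, odd, compactly supported function that equals the identity on $[-1,1]$. Fourier inversion gives a fixed rapidly decaying function $\nu$ with $b=\int\sin(tb)\,\nu(t)\,dt$ for $|b|\le1$. Thus

$$b\cos A=\frac12\int\big[\sin(A+tb)-\sin(A-tb)\big]\nu(t)\,dt\qquad(|b|\le1).$$

For good $\omega$, apply this with $A=A_\omega(x)$ and $b=v_\omega\cdot\tilde x/Q_2$, and use (7) with $Q=Q_1+|t|$. This gives

$$\big\|(v_\omega\cdot\tilde x)\cos A_\omega\big\|_\sigma\le CQ_1\Big(Q_2\big(s\|\Pi g\|+Q_1\big)+\|v_\omega\|\Big).$$

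Since $\tau\ge1/\log N$, we have $s\le C\log^2N$ and $Q_2\sqrt{\min\{d,N\}}\le C\sqrt N\log^2N$. Averaging over $\omega$ yields $\|f\|_\sigma\le C\sqrt N\log^6N$. ∎

### Proof of Lemma 3

Let $\epsilon_i$ and $\epsilon_{ia}$ be independent random signs. We use two contraction inequalities.

- **Scalar contraction** [19, Eq. (4.20)]. Let $\Phi$ be convex and nondecreasing, let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $\mathcal A\subset\mathbb R^N$ be bounded. Then
$$\mathbb E\,\Phi\Big(\sup_{t\in\mathcal A}\sum_i\epsilon_i\phi(t_i)\Big)\le\mathbb E\,\Phi\Big(\sup_{t\in\mathcal A}\sum_i\epsilon_it_i\Big).$$
- **Vector contraction** [20]. If the $\phi_i:\mathbb R^n\to\mathbb R$ are $\kappa$-Lipschitz, then for a class of $\mathbb R^n$-valued functions $f$,
$$\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f(x_i))\le\sqrt2\,\kappa\,\mathbb E\sup_f\sum_{i,a}\epsilon_{ia}f_a(x_i).$$

In Steps 1–3 the sample is fixed, and $S^2=\sum_i\|\tilde x_i\|^2$.

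**Step 1: nested classes.** Let $\mathcal G_0=\{u\cdot\tilde x:\|u\|\le1\}$. Let $\mathcal G_{n+1}$ be the convex hull of $\mathcal G_0\cup\{\pm\sigma(f):f\in\mathcal G_n\}$. Put $G_n=\sup_{f\in\mathcal G_n}\sum_i\epsilon_if(x_i)\ge0$.

For $t>0$, scalar contraction gives $\mathbb Ee^{tG_{n+1}}\le\mathbb Ee^{tG_0}+2\,\mathbb Ee^{tG_n}$. The variable $G_0=\|\sum_i\epsilon_i\tilde x_i\|$ has mean at most $S$, so bounded differences give $\mathbb Ee^{tG_0}\le e^{tS+t^2S^2/2}$. It follows that $\mathbb P(G_n>(1+b)S)\le2^{n+1}e^{-b^2/2}$ for $b>0$. Hence

$$\mathbb E\,G_n^2\le CnS^2\qquad(n\ge1). \tag{8}$$

**Step 2: removing the dependence on depth.** Let $u_{lj}$ and $v_{lj}$ be the weights of neuron $j$ in block $l$. Put

$$b_l=\sum_j\|u_{lj}\|\|v_{lj}\|,\qquad Z_l=\prod_{k\le l}(1+b_k)=1+\sum_{k\le l}b_kZ_{k-1}.$$

By the AM–GM inequality, $Z_L\le(1+T/L)^L\le Z$. The map $\phi_l(r)=V_l\sigma(U_lr)$ is $b_l$-Lipschitz and vanishes at $0$.

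Define the Picard iterates

$$r_l^{(0)}=r_0,\qquad r_l^{(n+1)}=r_0+\sum_{k\le l}\phi_k\big(r_{k-1}^{(n)}\big).$$

We claim that, for every $u\in\mathbb R^p$,

$$
u\cdot r_l^{(n)}\in\|u\|Z_l\,\mathcal G_n,\qquad\|r_l-r_l^{(n)}\|\le2^{-n}\|r_0\|\prod_{k\le l}(1+2b_k). \tag{9}
$$

Both statements hold for $n=0$, and both follow by induction on $n$. For the first, $u\cdot r_l^{(n+1)}$ is a combination of elements of $\mathcal G_0$ and $\sigma(\mathcal G_n)$ with total absolute weight at most $\|u\|(1+\sum_{k\le l}b_kZ_{k-1})$. For the second, use

$$\|r_l-r_l^{(n+1)}\|\le\sum_{k\le l}b_k\|r_{k-1}-r_{k-1}^{(n)}\|,\qquad\sum_{k\le l}2b_k\prod_{k'<k}(1+2b_{k'})\le\prod_{k\le l}(1+2b_k).$$

The product in (9) is at most $Z^2\le N^2$. Fix $n=\lceil3\log_2N\rceil$, so that $\|r_L-r_L^{(n)}\|\le\|\tilde x\|/N$. Then (8) and (9) give

$$\mathbb E\sup_{\theta,\ \|u\|\le1}\sum_i\epsilon_i\,u\cdot r_L(x_i)\le CZS\sqrt{\log N}. \tag{10}$$

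**Step 3: the norm of the stream.** The normalization involves all $p$ coordinates, and we must avoid a factor that depends on $p$. Let $g$ be standard Gaussian in $\mathbb R^p$, so that $\|r\|=\sqrt{\pi/2}\;\mathbb E_g|g\cdot r|$. Let $\mathcal H_g$ be the convex hull of $\mathcal G_n$ and the single function $g\cdot r_0$. Expanding the last Picard step and using (9), we get

$$g\cdot r_L^{(n)}\in D_{\theta,g}\,\mathcal H_g,\qquad D_{\theta,g}=1+\sum_{l,j}|g\cdot v_{lj}|\,\|u_{lj}\|\,Z_{l-1}.$$

By Minkowski's inequality, $(\mathbb E_gD_{\theta,g}^2)^{1/2}\le Z_L\le Z$.

Let $\Psi_g=\sup_{f\in\mathcal H_g}\sum_i\epsilon_i|f(x_i)|$. This is nonnegative and does not depend on $\theta$. By the Cauchy–Schwarz inequality,

$$\sup_\theta\sum_i\epsilon_i\|r_L^{(n)}(x_i)\|\le\sqrt{\pi/2}\;Z\,\big(\mathbb E_g\Psi_g^2\big)^{1/2}.$$

Scalar contraction with $\Phi(t)=\max\{t,0\}^2$ gives $\mathbb E_\epsilon\Psi_g^2\le\sum_i(g\cdot r_0(x_i))^2+\mathbb EG_n^2$. The mean of the right side over $g$ is at most $CnS^2$. Therefore

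$$\mathbb E\sup_\theta\sum_i\epsilon_i\|r_L(x_i)\|\le CZS\sqrt{\log N}. \tag{11}$$

**Step 4: conclusion.** The map $(v,\rho)\mapsto v/\sqrt{1+\rho^2}$ is $1$-Lipschitz on the convex cone $\{\|v\|\le\rho\}$. Hence $\psi(Wh,y)$ is a $\sqrt2B$-Lipschitz function of $(Wr_L/B,\|r_L\|)\in\mathbb R^{K+1}$. It extends to all of $\mathbb R^{K+1}$ with the same constant.

Symmetrization, vector contraction, (10), (11) and $\mathbb ES\le\sqrt{3N}$ bound the expected supremum of each one-sided deviation by $CBZ\sqrt{\log N/N}$. The values of $\psi$ lie in an interval of length $2\sqrt2B$, so McDiarmid's inequality completes the proof. ∎

### Proof of Lemma 4

The collapse error is bounded by a constant. We may therefore assume that $\zeta:=\varepsilon+\log\Lambda/\Lambda$ is small, and in particular that $\Lambda$ is large.

Let $t=\Lambda-3\log\Lambda$. Call example $i$ *good* if $(w_{y_i}-w_k)\cdot h(x_i)\ge t$ for all $k\ne y_i$, where the $w_k$ are the rows of $W$. Any other example has loss at least $\log(1+e^{-t})\ge\lambda\Lambda^3/2$. By (6), $R_N\le C\lambda\Lambda^2$. So all but a fraction $C/\Lambda$ of the examples are good, and every class contains a good example.

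Put $\bar W=\frac K{(K-1)t}W$. By (6) and the hypothesis, $\|\bar W\|^2\le K+C\zeta$. Let $\bar w$ be the mean of the rows $\bar w_k$ of $\bar W$, and let $c_k=\bar w_k-\bar w$. Then

$$\sum_k\|c_k\|^2+K\|\bar w\|^2\le K+C\zeta. \tag{12}$$

Let $h$ be the feature of a good example of class $k$. Then $(c_k-c_j)\cdot h\ge K/(K-1)$ for all $j\ne k$. Summing over $j$ gives $c_k\cdot h\ge1$, so $\|c_k\|\ge1$ for every $k$. Together with (12), this yields

$$\|c_k\|^2\le1+C\zeta,\qquad\|\bar w\|^2\le C\zeta,\qquad\|h\|^2\ge1-C\zeta,\qquad\|h-c_k\|^2\le C\zeta .$$

For $j\ne k$ we have $c_j\cdot h\le-\frac1{K-1}+C\zeta$. These $K-1$ numbers sum to $-c_k\cdot h\ge-1-C\zeta$, so each equals $-\frac1{K-1}+O(\zeta)$. Hence $c_j\cdot c_k=-\frac1{K-1}+O(\sqrt\zeta)$.

The Gram matrix of the $c_k$ annihilates the all-ones vector and lies within $O(\sqrt\zeta)$ of $\frac K{K-1}(I-\frac1K\mathbf 1\mathbf 1^\top)$. So the matrix with rows $c_k$ has $K-1$ nonzero singular values, each equal to $\sqrt{K/(K-1)}+O(\sqrt\zeta)$. Replacing them by $\sqrt{K/(K-1)}$ gives a simplex ETF $M$ with $\|\bar W-M\|^2\le C\zeta$. Since $\|M\|=\sqrt K$, the same bound holds with $\sqrt KW/\|W\|$ in place of $\bar W$.

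For a good example,

$$1-m_k\cdot h=\tfrac12\big(\|h-m_k\|^2+1-\|h\|^2\big)\le C\zeta.$$

The remaining examples contribute at most $C/\Lambda$ to the average. ∎

## C. The Phase Transition

### Proof of Theorem 1

Write $F^\star=F^\star(\lambda)\le\log K$, and take $N$ large enough that $\delta_N\le1$. The constants $C$ below do not depend on $C_1$. By (5), $\frac12\log N\le\Gamma\le\frac e2\log N$.

**Case 1: $\lambda\Gamma<F^\star+\delta_N$.** Then $\lambda\le C/\log N$. Consequently $\log\log N\le2\Lambda$ and $\lambda\Lambda^2\le C(\log\log N)^2/\log N$.

With probability at least $1-C/N$, the conclusion of Lemma 2 holds, all $\|x_i\|\le3$, and each class has at least $\pi_0N/2$ examples. Lemmas 1 and 2, together with (5) and (6), give

$$F_N^\star\le F_{\rm LPM}+\lambda\Gamma+C\lambda\Lambda\le\lambda\Gamma+C\lambda\Lambda^2\le\lambda\Gamma+\delta_N/2, \tag{13}$$

provided $C_1$ is large. In particular, every minimizer has $\|W\|\le B:=C\Lambda\sqrt{\log N}$.

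Let $Z=\sqrt N/(B\log^2N)$. By (5), $\Gamma_L(Z)\ge\Gamma-C\Lambda$. If $Z\ge1$, we also work on the event of Lemma 3 for $\psi=\mathcal L$, where the deviation is at most $1/\log N$. Every minimizer $\theta$ then falls under one of two alternatives:

- (i) $T(\theta)\le\Gamma_L(Z)$. This forces $Z\ge1$, and Lemma 3 gives $F_N^\star\ge F^\star-1/\log N$.
- (ii) $T(\theta)>\Gamma_L(Z)\ge\Gamma-C\Lambda$. Then $F_N^\star\ge F_{\rm LPM}+\lambda\Gamma-C\lambda\Lambda$.

Either alternative, combined with (13), gives (3).

Under the hypothesis of (a), inequality (13) gives $F_N^\star\le F^\star-\delta_N/2$, which excludes (i). So (ii) holds. With (13), this proves the formula for $F_N^\star$ and shows that

$$F_{\rm LPM}\le R_N(\theta)+\frac\lambda2\|W\|^2=F_N^\star-\lambda T(\theta)\le F_{\rm LPM}+C\lambda\Lambda .$$

Lemma 4 with $\varepsilon=C/\Lambda$ completes the proof of (a).

**Case 2: $\lambda\Gamma\ge F^\star+\delta_N$.** Then $\lambda\ge1/\log^2N$. So all empirical and population minimizers have $\|W\|\le B:=C\log N$.

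Let $Z=\sqrt N/(B\log^2N)\ge1$. By (5),

$$\lambda\Gamma_L(Z)\ge\lambda\Gamma\Big(1-\frac{C\log\log N}{\log N}\Big)\ge F^\star+\frac{\delta_N}2. \tag{14}$$

Apply Lemma 3 to $\psi=\mathcal L$ with radius $B$, and to $\psi(v,y)=v_y$ with radius $\sqrt K$. With probability at least $1-2/N$, both deviations are at most $1/\log N$.

A population minimizer has $\lambda T\le F^\star$, so by (14) it is covered by Lemma 3. Hence $F_N^\star\le F^\star+1/\log N$. By (14) again, every empirical minimizer is covered too. This gives (3) and the first two claims of (b).

The second application of Lemma 3 covers every simplex ETF $M$ in the role of $W$. So $|\mathcal C_{\rm train}-\mathcal C_{\rm test}|\le1/\log N$. The last claim follows from (4). ∎

### Proof of Corollary 1

Every network has $R(\theta)\ge H$. Therefore

$$\frac{F^\star(\lambda)-H}\lambda=\min_\theta\Big\{\frac{R(\theta)-H}\lambda+\frac{\|\theta\|^2}2\Big\}$$

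is nonincreasing in $\lambda$. The function $F^\star$ is concave, hence continuous on $(0,\infty)$, and takes values in $[H,\log K]$. So $F^\star(\lambda)/\lambda$ decreases strictly and continuously from $\infty$ to $0$. This gives the existence, uniqueness and range of $\lambda_c$.

Comparing the displayed ratio at $\lambda$ and at $\lambda_c$ shows that

$$F^\star(\lambda)-\lambda\Gamma\ge(1-\lambda/\lambda_c)H\qquad\text{for }\lambda\le\lambda_c,$$

and that the reverse inequality holds for $\lambda\ge\lambda_c$. The two cases follow. ∎

### Proof of Corollary 2

The data-processing inequality gives $H^\circ\le H\le F^\star(\lambda)$. We show that $F^\star(\lambda)\to H^\circ$ whenever $\lambda\to0$.

Fix $\varepsilon>0$. There is a continuous map $g$ from the unit ball of $\mathbb R^{d_0}$ to $\mathbb R^K$ with $\mathbb E\mathcal L(g(X^\circ),Y)\le H^\circ+\varepsilon$. To obtain it, approximate the bounded logits $\log(\mathbb P(Y=k\mid X^\circ)+\varepsilon')$ in $L^1$, with $\varepsilon'$ small.

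Take $B>\sup\|g\|$ and put

$$z(x)=g(x)\sqrt{\frac{2+\tau^2+\|x\|^2}{B^2-\|g(x)\|^2}},\qquad\text{so that}\qquad\frac{B\,z(x)}{\sqrt{2+\tau^2+\|x\|^2+\|z(x)\|^2}}=g(x).$$

Approximate $z$ uniformly on the ball by a fixed two-layer ReLU network. Let the first block apply this network to the projection of the input onto $\mathbb R^{d_0}$ and write the result in $K$ spare coordinates. Set the other blocks to zero, and let $W$ read these coordinates with gain $B$. The norm of this $\theta$ does not depend on $N$.

As $d\to\infty$, the projection of $X$ tends to $X^\circ$ and $\|X\|^2$ tends to $\|X^\circ\|^2+\tau^2$, both in probability. The logits are bounded by $B$. So $\limsup R(\theta)\le H^\circ+2\varepsilon$ if the approximation is accurate enough.

Thus $F^\star(\lambda)\to H^\circ$ for every sequence $\lambda\to0$, including $\lambda_c$. Since $\Gamma\sim\frac12\log N$, the formula for $\lambda_c$ follows. The remaining claims follow from Corollary 1, Theorem 1 and (6), because $R(\theta)-H$ is the expected Kullback–Leibler divergence. ∎

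## D. Test Data and Depth

### Proof of Theorem 2

In this proof, constants may depend on the law of $(X,Y)$. For $\|x\|\le2$, let $y^\circ(x)$ be the smallest index $k$ that minimizes $\operatorname{dist}(x,S_k)$. Set $y^\circ=0$ elsewhere.

Let $\chi$ be a smooth probability density supported in the unit ball. For $\rho\le1$, let $f$ be the convolution of $y^\circ$ with $\rho^{-d}\chi(\cdot/\rho)$. Then $f(X)=Y$ whenever $X$ is farther than $2\rho$ from the other classes. Choose $\rho=c'\lambda^{1/\alpha}$ so that this fails with probability at most $\lambda/2$. By Hoeffding's inequality, if $c$ is small, then with probability at least $1-C/N$ it fails for at most $\lambda N$ examples and every class has at least half its expected size.

We bound the norm of $f$ by Fourier inversion, as in [21]. Since $|\hat f(\omega)|\le C|\hat\chi(\rho\omega)|$, inequality (7) gives

$$\|f\|_\sigma\le C\int(1+\|\omega\|)^2|\hat\chi(\rho\omega)|\,d\omega\le C\rho^{-d-2}\le\lambda^{-C}.$$

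For small $c$, this is at most $N$. Lemma 1 and (5) then give $F_N^\star\le F_{\rm LPM}+C\lambda\Lambda$. Hence every minimizer satisfies

$$R_N(\theta)+\frac\lambda2\|W\|^2\le F_{\rm LPM}+C\lambda\Lambda\qquad\text{and}\qquad T(\theta)\le C\Lambda .$$

The first inequality and Lemma 4 bound $\mathcal C_{\rm train}$.

For small $c$, the second gives $T(\theta)\le\frac14\log N\le\Gamma_L(N^{1/4})$. Lemma 3 with $\psi(v,y)=v_y$ and $B=\sqrt K$ then yields

$$|\mathcal C_{\rm train}-\mathcal C_{\rm test}|\le CN^{-1/4}\sqrt{\log N}.$$

This is at most $C/\Lambda$, because $\Lambda\le\log N$. ∎

### Proof of Proposition 1

Let

$$f(x)=\frac2{\delta^2}\sum_jy_j\,\sigma\Big(x_j\cdot x-1+\frac{\delta^2}2\Big).$$

Since $x_i\cdot x_j\le1-\delta^2/2$ for $i\ne j$, we have $f(x_i)=y_i$. Also $\|f\|_\sigma\le Z$. Lemma 1 and (5) give $F_N^\star\le F_{\rm LPM}+C\lambda(\log Z+\Lambda)$, and Lemma 4 applies. ∎

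### Proof of Proposition 2

Every minimizer has $\lambda T(\theta)\le\log K$, so $T(\theta)\le\Gamma_L(\sqrt N/\log^2N)$. Lemma 3 with $\psi(v,y)=v_y$ and $B=\sqrt K$ gives $|\mathcal C_{\rm train}-\mathcal C_{\rm test}|\le1/\log N$. The claim follows from (4). ∎
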